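\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,enumerate,natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}{\operatorname{av}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Modal Factor Models in Unbalanced Panels:\\ Oracle Rates and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a modal factor model, a few latent factors determine the conditional mode of every entry of an $N\times T$ panel. With three times differentiable error densities, the known convergence rate for both the loadings and the factors is $\min\{N,T\}^{-2/7}$. We construct bias-corrected estimators with rate $T^{-2/7}+N^{-4/7}$ for the loadings and $N^{-2/7}+T^{-4/7}$ for the factors. No further smoothness, symmetry or moment condition is used, and the errors may be dependent across units as well as over time. A minimax lower bound shows that the loading rate is optimal when $T=O(N^2)$, and optimal up to the factor $\log^{10/7}(e+T/N^2)$ in general. Hence the loadings can be estimated at the same rate as with observed factors if and only if $T=O(N^2)$. The same holds for the factors with $N$ and $T$ interchanged.
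\end{abstract}

\section{Introduction}

Factor analysis of large panels began with the conditional mean \citep{BN2002,Bai2003} and was later extended to conditional quantiles \citep{CDG2021}. \citet{ST2024} introduced the modal factor model, in which the common component is the most likely value of each observation. Their modal factor analysis (MFA) estimator maximizes a kernel objective with bandwidth $h$. Their main result, Theorem 3.1, bounds the average errors of the loadings, the factors and the common components by the same quantity,
\begin{equation}\label{old}
(L_{NT}h^3)^{-1/2}+h^2,\qquad L_{NT}=\min\{N,T\}.
\end{equation}
At the best bandwidth, this is of order $L_{NT}^{-2/7}$.

The bound \eqref{old} does not improve when the longer side of the panel grows. Yet each loading enters $T$ observations, and with observed factors it could be estimated by modal regression at rate $T^{-2/7}$ \citep{KS2012,YL2014}. We call this the oracle rate. When $T\gg N$, the obstacle is that the factors can only be recovered to accuracy $N^{-2/7}$. Under skewed errors, the smoothing bias of a rate-optimal kernel estimator is also of this order, and it does not average out over time.

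This paper makes three contributions. First, we construct estimators that satisfy, up to column signs,
\[
\frac{\|\hat\Lambda-\Lambda_0\|}{\sqrt N}=O_p(T^{-2/7}+N^{-4/7}),\qquad
\frac{\|\hat F-F_0\|}{\sqrt T}=O_p(N^{-2/7}+T^{-4/7}).
\]
These rates are never slower than \eqref{old}. One of them is strictly faster whenever $T/N$ tends to zero or infinity. For $T\ge N^2$, the new bound for the loadings is the square of the old one. The conditions on the error densities are those of \citet{ST2024}.

Second, we show that no estimator of the loadings can converge faster than
\[
T^{-2/7}+N^{-4/7}\{\log(e+T/N^2)\}^{-10/7},
\]
even with independent errors. Both exponents are therefore optimal, and the oracle rate is attainable exactly when $T=O(N^2)$.

Third, the upper bound allows weak cross-sectional dependence, at no cost in the rate. \citet{ST2024} assume independent units and list the removal of this condition as an open problem.

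The paper is related to work on unbalanced mean factor models. There, the principal component loadings have error $T^{-1/2}+N^{-1}$ \citep{Bai2003}, and the bias caused by independent heteroskedastic errors can be reduced by treating the diagonal of the Gram matrix separately \citep{CLCPC2021,ZCW2022}. For quantile factor models, \citet{Liu2026} allows dependent errors and proves a minimax lower bound for the larger of the loading and factor errors, noting that it does not separate the two. We know of no earlier separate minimax rates in the modal model.

Several of our tools have precedents. Removing the effect of estimated nuisance parameters by sample splitting and $U$-statistics is the idea behind higher-order influence functions \citep{RLTV2008}; see \citet{BJW2024} and \citet{BJNW2026} for incidental parameter problems. Our products of kernel statistics pair fine bandwidths with coarse ones, as in the sparse grids of \citet{Smolyak1963} and the truncated estimators of \citet{RLTV2008}. The $T^{-2/7}$ part of the lower bound adapts the classical perturbation argument for the mode \citep{Hasminskii1979,Romano1988}. The other part uses priors with matching moments, a method found for instance in \citet{LNS1999}.

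Section \ref{S2} describes the model and the estimators. Section \ref{S3} states the upper and lower bounds, and Section \ref{S4} concludes. The theorems are proved in the Appendix.

\emph{Notations}. We write $\|\cdot\|$ for the Frobenius norm, $\rho_{\min}$ for the smallest eigenvalue and $\mathbb I_r$ for the identity matrix. The diagonal matrix $\operatorname{sgn}(B)$ contains the signs of the diagonal entries of $B$. A \emph{cell} is a pair $z=(i,t)$, and $|z-z'|=\max\{|i-i'|,|t-t'|\}$. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\section{The model and estimation}\label{S2}

\subsection{The modal factor model}

We observe
\[
X_{it}=c^0_{it}+e_{it},\qquad c^0_{it}=\lambda_{0i}'f_{0t},\qquad i\le N,\ t\le T,
\]
where $\lambda_{0i},f_{0t}\in\mathbb R^r$ and $r$ is known. The density $g_{it}$ of $e_{it}$ has its mode at zero. It is otherwise unknown and may differ from cell to cell. As in \citet{ST2024}, the factors are treated as parameters, so all probabilities are conditional on them. Write $\Lambda_0=(\lambda_{01},\dots,\lambda_{0N})'$, $F_0=(f_{01},\dots,f_{0T})'$ and $C_0=\Lambda_0F_0'$. The curvature at the mode is $w_{it}=-g_{it}''(0)$.

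\subsection{Estimating the factors and loadings}

Let $K$ be an infinitely differentiable symmetric density supported on $[-1,1]$, and put $K_b(u)=K(u/b)/b$. Let $q=\lceil\log^2(NT)\rceil$. Let $h=4^{-k_0}$, where $k_0$ is the largest integer for which $h\ge\max\{T^{-1/7},N^{-2/7}\}$. Then
\begin{equation}\label{h}
Th^7\ge1,\qquad Nh^{7/2}\ge1,\qquad h^2\asymp T^{-2/7}+N^{-4/7}.
\end{equation}

Given a preliminary fit $\tilde c_{it}$, define
\[
A_{it}(b)=-K_b'(X_{it}-\tilde c_{it}),\qquad W_{it}(b)=-K_b''(X_{it}-\tilde c_{it}).
\]
These estimate $w_{it}(c^0_{it}-\tilde c_{it})$ and $w_{it}$, respectively. Split them into increments:
\begin{gather*}
A^{(0)}_{it}=A_{it}(\sqrt h),\qquad A^{(k)}_{it}=A_{it}(2^{-k}\sqrt h)-A_{it}(2^{1-k}\sqrt h)\quad(1\le k\le k_0),\\
V^{(0)}_{it}(b)=W_{it}(b^{1/3}),\qquad V^{(k)}_{it}(b)=W_{it}(b^{(k+1)/3})-W_{it}(b^{k/3})\quad(k=1,2).
\end{gather*}
For a set $J$ of units and $j\in J$, let
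\begin{equation}\label{prod}
\Pi_{Jt}(b)=\sum_{\substack{(k_i)\in\{0,1,2\}^J\\ \sum_ik_i\le2}}\ \prod_{i\in J}V^{(k_i)}_{it}(b),\qquad
\Psi_{jJt}=\sum_{k=0}^{k_0}A^{(k)}_{jt}\,\Pi_{J\setminus\{j\},t}(2^kh).
\end{equation}
The first statistic estimates $w_{Jt}=\prod_{i\in J}w_{it}$. The second estimates $w_{Jt}(c^0_{jt}-\tilde c_{jt})$.

Divide the units into consecutive intervals $I_1,I_2,I_3$ and the periods into consecutive intervals $\cT_1,\dots,\cT_4$, as evenly as possible. Put $I=I_2\cup I_3$. A superscript $\circ$ means that $q$ indices are deleted from each end of an interval. The procedure uses the constant $M$ from the assumptions below and a large constant $C_*$.

\begin{enumerate}[\bf Step 1]
\item Let $(\tilde\lambda_i,\tilde f_t)$ maximize $\sum K_{\sqrt h}(X_{it}-\lambda_i'f_t)$ on the block $I_1^\circ\times(\cT_1\cup\cT_2)$, subject to
\[
\|\lambda_i\|,\|f_t\|\le M,\qquad \rho_{\min}\Big(\frac1N\sum_i\lambda_i\lambda_i'\Big)\ge\frac1M,\qquad\rho_{\min}\Big(\frac1T\sum_tf_tf_t'\Big)\ge\frac1M .
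\]

\item For $i\in I$, let $\tilde\lambda_i$ maximize $\sum_{t\in\cT_2^\circ}K_{\sqrt h}(X_{it}-\lambda'\tilde f_t)$ over $\|\lambda\|\le2M^3$.

\item Compute \eqref{prod} on $I\times\cT_1$ with $\tilde c_{it}=\tilde\lambda_i'\tilde f_t$. Call $J=(j_0,\dots,j_r)\in I^{r+1}$ \emph{separated} if its entries are at least $2q$ apart. Let $[y]_J$ be the determinant of the matrix with rows $(y_{j_l},\tilde\lambda_{j_l}')$, $l=0,\dots,r$. Over matrices $D$ with rows $d_i'$, $i\in I$, satisfying $\max_i\|d_i\|\le C_*h$, minimize
\begin{equation}\label{crit}
\sum_{t\in\cT_1}\ \sum_{J\text{ separated}}\Big\{\Pi_{Jt}(h)\,[D\tilde f_t]_J^2-2\,[D\tilde f_t]_J\,[\Psi_{\cdot Jt}]_J\Big\}.
\end{equation}
With $\hat D$ the minimizer, set $\check\lambda_i=\tilde\lambda_i+\hat d_i$ for $i\in I$.

\item Repeat Steps 1--3 with $I_1$ and $I_3$ interchanged. This gives a second set of loadings, on $I_1\cup I_2$. Regress the first set on the second over $I_2$, and define $\check\lambda_i$, $i\in I_1$, as the predicted values. Let $\check\Lambda=(\check\lambda_1,\dots,\check\lambda_N)'$.

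\item Apply Step 1 to $I_1^\circ\times(\cT_3\cup\cT_4)$. For each period $t$ of this block, let $\check f_t$ be the least squares coefficient of the fitted common components on $\check\lambda_i$, $i\in I_1^\circ$.

Form $n_0=\lfloor|I|/q^2\rfloor$ consecutive strata of $q^2$ units in $I$. Independently in each stratum, draw one of its first $q^2-q$ units and a label in $\{1,2,3,4\}$, both uniformly. Let $\av_a(y_i)$ be $4/n_0$ times the sum of $y_i$ over the drawn units with label $a$. Using the preliminary fit $\check\lambda_i'\check f_t$, put
\[
\hat H_{1t}=\av_1\big(W_{it}(h^{1/3})\check\lambda_i\check\lambda_i'\big),\qquad
\hat H_{at}=\av_a\big(W_{it}(h)\check\lambda_i\check\lambda_i'\big)\quad(a=2,3),
\]
and $\hat s_t=\av_4(A_{it}(h)\check\lambda_i)$. Raise all eigenvalues of $\hat H_{1t}$ below $1/C_*$ to $1/C_*$, and let $\Omega_t$ be the inverse of the result. With $B_{at}=\mathbb I_r-\Omega_t\hat H_{at}$, set
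\[
u_t=(\mathbb I_r+B_{2t}+B_{2t}B_{3t})\Omega_t\hat s_t,\qquad
\hat\Gamma=\frac1T\sum_{t\in(\cT_3\cup\cT_4)^\circ}(\check f_t\check f_t'+u_t\check f_t'+\check f_tu_t').
\]

\item Let $\hat\Sigma$ be the sum of $\check\Lambda\hat\Gamma\check\Lambda'/N$ and the same matrix computed with the roles of $\cT_1,\dots,\cT_4$ reversed. The $j$th column of $\hat\Lambda$ is $(N\hat\sigma_j)^{1/2}\hat v_j$, where $\hat\sigma_j$ is the $j$th largest eigenvalue of $\hat\Sigma$ and $\hat v_j$ is a unit eigenvector.

Compute the analogue of $\hat\Sigma$ for the transposed panel, interchanging $N$ and $T$ also in $h$. The columns of $\hat F$ are $\sqrt T$ times its $r$ leading unit eigenvectors. Choose their signs to minimize the distance between $\hat\Lambda\hat F'$ and the fit of Step 1 on its block.
\end{enumerate}
If an inverse or square root does not exist, the estimators are set to zero.

\begin{remark}
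\begin{enumerate}[(i)]
\item Step 1 is MFA on a part of the panel. The main step is Step 3. An error in $\tilde f_t$ moves the fitted values along the columns of the loading matrix, and the determinant annihilates such directions. Since \eqref{crit} is multilinear in well separated observations, its mean is essentially a sum of products of marginal means.
\item Steps 1--4 estimate the loadings up to a nonsingular transformation. Steps 5--6 recover the usual normalization to the same accuracy.
\item The procedure is designed to establish the attainable rates. Like MFA, it requires global solutions of nonconvex problems. We make no claim about its computational cost or its accuracy in small samples.
\end{enumerate}
\end{remark}

\section{Asymptotic properties}\label{S3}

\subsection{Convergence rates}

Fix $M\ge1$. A \emph{corner} is a rectangle of cells that contains one of $(1,1)$, $(1,T)$, $(N,1)$ and $(N,T)$.

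\begin{assumption}\label{A1} (Factors and loadings)
\begin{enumerate}[(i)]
\item $\|\lambda_{0i}\|\le M$ and $\|f_{0t}\|\le M$ for all $i,t$.
\item $F_0'F_0/T=\mathbb I_r$ and $\Lambda_0'\Lambda_0/N=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, with $\sigma_j-\sigma_{j+1}\ge1/M$ for $j\le r$ and $\sigma_{r+1}=0$.
\item $\rho_{\min}(N^{-1}\sum_i\lambda_{0i}\lambda_{0i}')\ge1/M$ whenever the sum is over an interval of at least $N/5$ units, and $\rho_{\min}(T^{-1}\sum_tf_{0t}f_{0t}')\ge1/M$ whenever the sum is over an interval of at least $T/5$ periods.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2} (Dependence) For every corner $\cC$ and $k\ge1$, the $\alpha$-mixing coefficient between the errors in $\cC$ and the errors at distance at least $k$ from $\cC$ is at most $Me^{-k/M}$.
\end{assumption}

\begin{assumption}\label{A3} (Densities) Each $g_{it}$ is three times continuously differentiable, with $|g_{it}^{(v)}|\le M$ for $0\le v\le3$, and
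\[
g_{it}(0)-g_{it}(u)\ge\min\{u^2,1\}/M\quad\text{for all }u.
\]
The errors in any two distinct cells have a joint density bounded by $M$.
\end{assumption}

\begin{assumption}\label{A4} (Dimensions) $\max\{N,T\}\le L_{NT}^M$.
\end{assumption}

These conditions compare with those of \citet{ST2024} as follows. Assumption \ref{A1}(i)--(ii) is their boundedness condition and normalization. Part (iii) is automatic for large $N,T$ and suitable $M$ if, before normalization, the loadings and factors are initial segments of sequences whose second moments converge to positive definite limits, as in their Assumption 1. This follows by differencing partial sums. For general triangular arrays, (iii) is an additional restriction.

Assumption \ref{A2} holds in their setting, where, given the factors, the units are independent and the error vector is geometrically $\alpha$-mixing over time. Indeed, the units that do not meet $\cC$ are then independent of those that do, and so do not affect the coefficient. Assumption \ref{A2} also allows dependence between nearby units. Assumption \ref{A3} restates their Assumptions 3 and 4 with a single constant, and Assumption \ref{A4} follows from their bandwidth condition.

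Let $\mathcal P_{NT}(M)$ be the class of models that satisfy Assumptions \ref{A1}--\ref{A3}.

\begin{theorem}\label{T1}
Let $C_*$ be sufficiently large, depending only on $M$, $r$ and $K$. Let $\hat S=\operatorname{sgn}(\hat F'F_0)$. As $N,T\to\infty$ under Assumption \ref{A4}, uniformly over $\mathcal P_{NT}(M)$,
\begin{enumerate}[(a)]
\item $\|\hat\Lambda-\Lambda_0\hat S\|/\sqrt N=O_p(T^{-2/7}+N^{-4/7})$;
\item $\|\hat F-F_0\hat S\|/\sqrt T=O_p(N^{-2/7}+T^{-4/7})$;
\item $\|\hat\Lambda\hat F'-C_0\|/\sqrt{NT}=O_p(L_{NT}^{-2/7})$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof shows that Step 3 turns preliminary errors of order $h$ into a bias of order $h^2$. Its variance is of order $(Th^3)^{-1}$, as in a modal regression on observed factors. The two are balanced at $h\asymp T^{-1/7}$. This bandwidth is available as long as it is no smaller than the factor error $N^{-2/7}$, that is, for $T\lesssim N^2$.
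\end{remark}

\subsection{Minimax lower bounds}

For a $p\times r$ matrix $B_0$ and an estimate $\hat B$ of the same size, let
\[
\mathcal L(\hat B,B_0)=\min_{R\in\mathbb R^{r\times r}}\|\hat BR-B_0\|/\sqrt p .
\]
This loss is no larger than those in Theorem \ref{T1}(a)--(b), so a lower bound for it also applies to them.

\begin{theorem}\label{T2}
There are constants $M_0,N_0,c>0$, depending only on $r$, such that for $M\ge M_0$, $N,T\ge N_0$ and every estimator $\hat\Lambda$, possibly randomized,
\[
\sup_{\mathcal P_{NT}(M)}P\Big[\mathcal L(\hat\Lambda,\Lambda_0)\ge c\big(T^{-2/7}+N^{-4/7}\ell_{NT}^{-10/7}\big)\Big]\ge\frac18,
\]
where $\ell_{NT}=\min\{N,\log(e+T/N^2)\}$. The bound already holds on the submodel with independent errors. The term $T^{-2/7}$ remains a lower bound when the factors are observed. The same statements hold for estimators of $F_0$, with the roles of units and periods interchanged.
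\end{theorem}

\begin{corollary}\label{C1}
Let $M\ge M_0$ and $N,T\to\infty$ under Assumption \ref{A4}. The loadings can be estimated at rate $T^{-2/7}$ uniformly over $\mathcal P_{NT}(M)$ if and only if $T=O(N^2)$. The factors can be estimated uniformly at rate $N^{-2/7}$ if and only if $N=O(T^2)$.
\end{corollary}

Sufficiency follows from Theorem \ref{T1}. For necessity, put $x=T/N^2$. The lower bound divided by $T^{-2/7}$ is at least $cx^{2/7}\{\log(e+x)\}^{-10/7}$, which is unbounded if $x$ is.

\begin{remark}
\begin{enumerate}[(i)]
\item The rate in Theorem \ref{T1}(c) is also optimal. The singular vectors of any estimate $\hat C$ give estimates of $\Lambda_0$ and $F_0$ with loss $\mathcal L\lesssim\|\hat C-C_0\|/\sqrt{NT}$.
\item Theorem \ref{T2} does not use Assumption \ref{A4}. For fixed $N\ge N_0$, its bound stays above $cN^{-2}$ as $T\to\infty$. The loading space then has no uniformly consistent estimator, even with independent errors.
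\item When $T/N^2\to\infty$, the upper and lower bounds differ by the factor $\ell_{NT}^{10/7}$. We do not close this logarithmic gap.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{S4}

In an unbalanced modal factor model, the loadings and the factors have different optimal rates. The loadings can be estimated as if the factors were observed until $T$ reaches the order $N^2$. Beyond that point, more periods improve the worst-case error by at most a logarithmic factor. Open questions include the exact logarithmic factor, limit distributions for the corrected estimators, and the location of the threshold for smoother densities.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{T1}}

Throughout this section, $N$ and $T$ are large and all bounds are uniform over $\mathcal P_{NT}(M)$. Constants depend on $M,r,K$, and from Lemma \ref{L7} on also on $C_*$. By Assumption \ref{A4}, $q^ah^{a'}\to0$ for all $a,a'>0$. We write w.h.p.\ for ``with probability tending to one''. A quantity is \emph{negligible} if it is $O((NT)^{-a})$ for every $a$, in $L^1$ if it is random. None of the lemmas uses Assumption \ref{A1}(ii).

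The \emph{exterior} $\cG$ of a corner is the $\sigma$-field of the observations at distance at least $q$ from it. For a $\cG$-measurable function $\phi$, the \emph{frozen mean} of $Y=\phi(X_z)$ is $\bar Y=\int\phi(c_z^0+u)g_z(u)\,du$. A bar over a multilinear expression means that each factor is replaced by its frozen mean.

\begin{lemma}\label{L1}
Let $Z_1,\dots,Z_p$ be subsets of a corner $\cC$ with exterior $\cG$. Suppose that either they are single cells at mutual distance at least $q$, or each has at most two cells and the intervals of units that they span are at least $q$ apart. On an enlarged probability space there are independent vectors $X^*_{Z_k}$, independent of $\cG$ and distributed as $X_{Z_k}$, with the following property. Outside an event of negligible probability, $X^*_{Z_k}$ and $X_{Z_k}$, both clipped to a given bounded interval, differ by a negligible amount for every $k$.
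\end{lemma}

\pf{Lemma \ref{L1}}
By symmetry, suppose that $(N,T)\in\cC$. In the first case, order the cells by increasing $i+t$. A cell $(i',t')$ preceding $Z_k=\{(i,t)\}$ then has $i'\le i-q$ or $t'\le t-q$. In the second case, order the sets by units. In both cases, $Z_k$ lies in a corner contained in $\cC$ and at distance at least $q$ from the preceding sets.

Clip $X_{Z_k}$ and round it to a grid of mesh $e^{-q/(4M)}$. The result $Y_k$ takes $O(e^{q/(2M)})$ values. Let $\mathcal A_k$ be generated by $\cG$, the preceding sets and the auxiliary variables used so far. By Assumption \ref{A2},
\[
\beta_k:=\frac12\sum_y\E\big|P(Y_k=y\mid\mathcal A_k)-P(Y_k=y)\big|\lesssim e^{q/(2M)}e^{-q/M}.
\]
The coupling lemma of \citet{Berbee1979} provides, with one new uniform variable, a copy $Y_k^*$ of $Y_k$ that is independent of $\mathcal A_k$ and has $P(Y_k^*\ne Y_k)=\beta_k$. Draw $X^*_{Z_k}$ from the conditional law of $X_{Z_k}$ given $Y_k=y$, evaluated at $y=Y_k^*$. Induction on $k$ and a union bound finish the proof. \done

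We apply Lemma \ref{L1} only to functions of the clipped observations whose bounds and Lipschitz constants are polynomial in $NT$. This covers our kernel statistics, because $K$ has compact support and the fitted values are bounded. Up to negligible errors, their conditional moments given $\cG$ may be computed from the independent copies.

Say that a function has \emph{size} $v$ if it is a sum of at most two functions, each bounded by $Ca$ and vanishing outside a set of measure $Cb$, for some $a,b$ with $a^2b\le v$. Thus $K_b^{(j)}(\cdot-c)$ has size $b^{-2j-1}$, and $K_b(\cdot-c)-K_b(\cdot-c')$ has size $b^{-3}(c-c')^2$.

\begin{lemma}\label{L2}
\begin{enumerate}[(i)]
\item With $\Delta_{it}=c^0_{it}-\tilde c_{it}$,
\[
\bar A_{it}(b)=g_{it}'(-\Delta_{it})+O(b^2),\qquad \bar W_{it}(b)=-g_{it}''(-\Delta_{it})+O(b).
\]
Moreover, $g_{it}'(-\Delta)=w_{it}\Delta+O(\Delta^2)$, $-g_{it}''(-\Delta)=w_{it}+O(|\Delta|)$ and $2/M\le w_{it}\le M$.
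\item There is $c_0>0$ such that, for $b=\sqrt h$ and $|u|\le3M^4$,
\[
2c_0u^2-Ch^2\le\E[K_b(e_z)-K_b(e_z-u)]\le C(u^2+h^2).
\]
\item If nonrandom functions $\phi_1,\phi_2$ have sizes $v_1,v_2$, then
\[
|\operatorname{Cov}(\phi_1(X_z),\phi_2(X_{z'}))|\lesssim\sqrt{v_1v_2}\,e^{-|z-z'|/(2M)}.
\]
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{L2}}
We have $\E K_b(X_z-c)=(K_b*g_z)(c-c_z^0)$. Differentiate in $c$ and use Taylor's theorem, the symmetry of $K$ and Assumption \ref{A3}. This gives (i). In particular, $K_b*g_z-g_z$ has derivative $O(b^2)$. The expectation in (ii) is therefore $g_z(0)-g_z(u)+O(h|u|)$, and (ii) follows.

For (iii), it suffices to treat one summand of each function, with parameters $(a_1,b_1)$ and $(a_2,b_2)$. If $z=z'$, use the Cauchy--Schwarz inequality. Otherwise the covariance is $O(a_1a_2b_1b_2)$ by the density bounds and $O(a_1a_2e^{-|z-z'|/M})$ by mixing. Take the geometric mean. \done

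In the next three lemmas, $b=\sqrt h$, and $\zeta_z(c)$ denotes $K_b(X_z-c)-K_b(X_z-c_z^0)$ minus its expectation at fixed $c$.

\begin{lemma}\label{L3}
Let $\mathcal Z$ be a subset of a corner with exterior $\cG$. Let $c_z(\vartheta)$, $z\in\mathcal Z$, be $\cG$-measurable functions on a subset of $[-C,C]^k$, bounded by $C$ and $C$-Lipschitz in the maximum norm. Outside an event of negligible probability, for all $\vartheta$,
\[
\Big|\sum_{z\in\mathcal Z}\zeta_z(c_z(\vartheta))\Big|\le\frac{c_0}2\sum_{z\in\mathcal Z}(c_z(\vartheta)-c_z^0)^2+C'kq^3b^{-3}.
\]
\end{lemma}

\pf{Lemma \ref{L3}}
Split $\mathcal Z$ into $q^2$ classes by the residues of $i$ and $t$ modulo $q$, and apply Lemma \ref{L1} to each class. Fix $\vartheta$, and let $\psi$ be the sum of $(c_z-c_z^0)^2$ over the class. By Bernstein's inequality, with probability at least $1-2e^{-x}$, the independent version of the class sum is bounded in absolute value by
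\[
C\sqrt{xb^{-3}\psi}+Cx/b\le c_0\psi/2+C'xb^{-3}.
\]
Take $x=Ckq$ and use a net of mesh $(NT)^{-3}$, whose log-cardinality is $O(k\log(NT))$. Extend the bound to all $\vartheta$ by Lipschitz continuity and add over the classes. \done

\begin{lemma}\label{L4}
Let the block in Step 1 have $n$ units and $m$ periods. W.h.p.,
\[
\tilde d^{\,2}:=\frac1{nm}\sum_{i,t}(\tilde\lambda_i'\tilde f_t-c^0_{it})^2\le Ch^2 .
\]
\end{lemma}

\pf{Lemma \ref{L4}}
The true parameters are feasible in Step 1. Lemma \ref{L2}(ii) therefore gives
\begin{equation}\label{basic}
2c_0\tilde d^{\,2}\le Ch^2+\frac1{nm}\sum_{i,t}\zeta_{it}(\tilde\lambda_i'\tilde f_t).
\end{equation}
Suppose first that $T\le N^{9/5}$. Lemma \ref{L3} with $k=(n+m)r$ yields $\tilde d^{\,2}\lesssim h^2+q^3/(L_{NT}h^{3/2})$. This suffices, because $L_{NT}h^{7/2}\ge L_{NT}/\sqrt T\ge\min\{N^{1/10},T^{1/2}\}\ge q^3$.

Now let $T>N^{9/5}$. Here we must avoid the logarithmic loss in Lemma \ref{L3}. Fix a feasible loading matrix $\Lambda$ and a period $t$. Define
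\[
\mathbb W(f)=\frac1n\sum_i\zeta_{it}(\lambda_i'f),\qquad\psi(f)=\frac1n\sum_i(\lambda_i'f-c_{it}^0)^2,
\]
and $Z_t(\Lambda)=\sup_{\|f\|\le M}\{\mathbb W(f)-c_0\psi(f)\}_+$. Then $0\le Z_t\lesssim1/b$. We claim that
\begin{equation}\label{EZ}
\E Z_t(\Lambda)\lesssim h^2.
\end{equation}

Let $f^*$ minimize $\psi$ on $\mathbb R^r$. It is bounded, and $\psi(f)\ge\psi(f^*)+\|f-f^*\|^2/M$. By \eqref{h}, $(nb^3)^{-1}\lesssim h^2$. Thus Lemma \ref{L3} gives $\mathbb W(f)-c_0\psi(f)\le-c_0\psi(f)/2+Cq^3h^2$ outside an event of negligible probability. Since $q^3h^2=o(b^2)$, this is negative outside the cube $\mathcal B$ with centre $f^*$ and side $2b$. On $\mathcal B$,
\[
\mathbb W(f)-c_0\psi(f)\le\frac{\mathbb W(f^*)^2}{4c_0\psi(f^*)}+\frac M{4c_0}\sup_{\mathcal B}\|\nabla\mathbb W\|^2,
\]
where the first term is read as zero if $\psi(f^*)=0$. By Lemma \ref{L2}(iii), the first term has expectation $O((nb^3)^{-1})$, and $\E(\partial^\nu\mathbb W(f))^2\lesssim b^{-2|\nu|-1}/n$. The Sobolev inequality, rescaled to $\mathcal B$, then gives
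\[
\E\sup_{\mathcal B}\|\nabla\mathbb W\|^2\lesssim\sum_{1\le|\nu|\le r+1}\frac{b^{2|\nu|-2}}{|\mathcal B|}\int_{\mathcal B}\E(\partial^\nu\mathbb W)^2\lesssim\frac1{nb^3}.
\]
This proves \eqref{EZ}.

We next use Theorem 2 of \citet{MPR2009}. For a centred, geometrically $\alpha$-mixing sequence with $|Y_t|\le B$, it gives
\[
P\Big(\Big|\sum_{t\le m}Y_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{mv^2+B^2+xB\log^2m}\Big),
\]
where $v^2=\sup_t\{\operatorname{Var}Y_t+2\sum_{s>t}|\operatorname{Cov}(Y_t,Y_s)|\}$ and $c$ depends only on the mixing rate. Take $Y_t=Z_t-\E Z_t$. Then $B\lesssim1/b$ and $\operatorname{Var}Y_t\lesssim h^2/b$. Bounding covariances by the Cauchy--Schwarz inequality up to lag $q$, and by mixing beyond it, gives $v^2\lesssim qh^2/b$.

At $x=mh^2$, the absolute value of the exponent is at least a constant times
\[
Th^{5/2}/q\ge TN^{-5/7}/q\ge N^{38/35}/q.
\]
A net of feasible $\Lambda$ with mesh $(NT)^{-3}$ has log-cardinality $O(N\log(NT))$, which is of smaller order. Hence $\sup_\Lambda m^{-1}\sum_tZ_t(\Lambda)\le Ch^2$ w.h.p. The last term of \eqref{basic} is then at most $c_0\tilde d^{\,2}+Ch^2$, which proves the lemma. \done

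\begin{lemma}\label{L5}
There is a matrix $R$, determined by Step 1 and the true parameters, such that w.h.p.\ $\|R\|+\|R^{-1}\|\le C$ and, with $\lambda_i=R'\lambda_{0i}$ and $f_t=R^{-1}f_{0t}$,
\[
\frac1T\sum_{t\in\cT_1\cup\cT_2}\|\tilde f_t-f_t\|^2\le Ch^2,\qquad\max_{i\in I}\|\tilde\lambda_i-\lambda_i\|\le Ch.
\]
\end{lemma}

\pf{Lemma \ref{L5}}
Restrict all matrices to the block of Step 1, and let $H=(\tilde\Lambda'\tilde\Lambda)^{-1}\tilde\Lambda'\Lambda_0$, which is bounded. Lemma \ref{L4} gives $T^{-1}\sum_t\|\tilde f_t-Hf_{0t}\|^2\lesssim h^2$. The eigenvalue constraint on the $\tilde f_t$ then shows that the smallest singular value of $H$ is at least $M^{-3/2}/2$. Take $R=H^{-1}$. In particular, $\lambda_i$ is feasible in Step 2.

Let $\psi_i(\lambda)=\sum_{t\in\cT_2^\circ}(\lambda'\tilde f_t-c^0_{it})^2$. The $\tilde f_t$ are measurable with respect to the exterior of $I\times\{1,\dots,T\}$, and $q^3b^{-3}\le Th^2$. Lemmas \ref{L2}(ii) and \ref{L3} show that w.h.p., for all $i\in I$ and all feasible $\lambda$,
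\[
-C\psi_i(\lambda)-CTh^2\le\sum_{t\in\cT_2^\circ}\{K_b(X_{it}-\lambda'\tilde f_t)-K_b(e_{it})\}\le-c_0\psi_i(\lambda)+CTh^2.
\]
Hence $\psi_i(\tilde\lambda_i)\lesssim\psi_i(\lambda_i)+Th^2\lesssim Th^2$. By Assumption \ref{A1}(iii) and the first part, $\rho_{\min}(T^{-1}\sum_{\cT_2^\circ}\tilde f_t\tilde f_t')\gtrsim1$. The bound for the loadings follows. \done

\begin{lemma}\label{L6}
Let $\cG$ be the exterior of $I\times\cT_1$, $n=|I|$ and $m=|\cT_1|$. For $l=0,\dots,r$, let $Y^l_{it}$ be one of the increments $A^{(k)}_{it}$ or $V^{(k)}_{it}(b)$, $h\le b\le1$, formed with a bounded $\cG$-measurable fit. Suppose that it has size $v_l$ and that $|\bar Y^l_{it}|\le\mu_{lt}$. Fix the indices $j_l$ for $l$ in a set $P\subset\{0,\dots,r\}$, and let
\[
U=\frac1{mn^{r+1-|P|}}\sum_{t\in\cT_1}\sum_Ja_{Jt}\prod_{l=0}^rY^l_{j_lt}.
\]
Here $J$ ranges over the separated tuples with those indices, and the $a_{Jt}$ are $\cG$-measurable with $|a_{Jt}|\le1$. Up to a negligible term,
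\[
\E[(U-\bar U)^2\mid\cG]\lesssim\frac1m\sum_{\emptyset\ne S\subset\{0,\dots,r\}}\frac{\prod_{l\in S}v_l}{n^{|S\setminus P|}}\cdot\frac1m\sum_t\prod_{l\notin S}\mu_{lt}^2 .
\]
\end{lemma}

\pf{Lemma \ref{L6}}
Expand each factor as $\bar Y+(Y-\bar Y)$ and sum over the indices of the frozen means. This gives $U-\bar U=\sum_{S\neq\emptyset}U_S$, where
\[
U_S=\sum_{\mathbf z}c(\mathbf z)\prod_{l\in S}(Y^l_{z_l}-\bar Y^l_{z_l}),\qquad|c(\mathbf z)|\le\frac{\prod_{l\notin S}\mu_{lt}}{mn^{|S\setminus P|}}.
\]
Each $\mathbf z=(z_l)_{l\in S}$ consists of cells of a common period $t$ that are at least $2q$ apart. There are at most $n^{|S\setminus P|}$ such tuples per period.

Consider the term of $U_S^2$ indexed by $\mathbf z$ and $\mathbf z'$. Pair a cell of $\mathbf z$ with a cell of $\mathbf z'$ if their distance is less than $q$. Each cell has at most one partner. Lemma \ref{L1} applies to the resulting pairs and single cells: its first case if the two periods differ by at least $q$, and its second case otherwise. So the conditional expectation of the product is negligible unless all cells are paired. If they are, it equals a product of covariances up to a negligible error.

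By Lemma \ref{L2}(iii), this product is at most a constant times
\[
\Big(\prod_{l\in S}v_l\Big)\sum_\pi\prod_{l\in S}e^{-|z_l-z'_{\pi(l)}|/(2M)},
\]
where $\pi$ runs over the permutations of $S$. As a matrix indexed by $(\mathbf z,\mathbf z')$, the last sum is symmetric with bounded row sums. It thus has bounded spectral norm. Therefore $\E[U_S^2\mid\cG]\lesssim\prod_{l\in S}v_l\sum_{\mathbf z}c(\mathbf z)^2$, up to a negligible term. \done

\begin{lemma}\label{L7}
There is a matrix $\check R$ such that $\|\check\Lambda-\Lambda_0\check R\|/\sqrt N=O_p(h^2)$. Both $\check\Lambda$ and $\check R$ depend only on the periods $\cT_1\cup\cT_2$. W.h.p., $\check R$, $\check R^{-1}$ and the rows of $\check\Lambda$ are bounded by a constant that does not depend on $C_*$.
\end{lemma}

\pf{Lemma \ref{L7}}
Use the notation of Lemmas \ref{L5} and \ref{L6}. Work on the event of Lemma \ref{L5}, which belongs to $\cG$, and restrict loading matrices to $I$. Put $\|D\|_n=\|D\|/\sqrt n$ and $D^*=\Lambda-\tilde\Lambda$. For large $C_*$, the matrix $D^*$ is feasible in Step 3. With $\delta_t=h+\|\tilde f_t-f_t\|$,
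\[
|\Delta_{it}|\lesssim\delta_t\lesssim1,\qquad\frac1m\sum_t\delta_t^2\lesssim h^2 .
\]

Write \eqref{crit}, divided by $mn^{r+1}$, as $\mathcal H(D,D)-2\mathcal S(D)$, with $\mathcal H$ symmetric bilinear and $\mathcal S$ linear. Decompose $\hat D-D^*=\tilde\Lambda B+\Xi$, where $\tilde\Lambda'\Xi=0$. Since $\rho_{\min}(\tilde\Lambda'\tilde\Lambda/n)\gtrsim1$, both $B$ and the rows $\xi_i'$ of $\Xi$ are uniformly $O(h)$. The determinants vanish on the column space of $\tilde\Lambda$. Optimality of $\hat D$ therefore gives
\begin{equation}\label{opt}
\mathcal H(\Xi,\Xi)\le2\{\mathcal S(\Xi)-\mathcal H(D^*,\Xi)\}.
\end{equation}
We bound the two sides after recording some properties of \eqref{prod}.

\emph{Means and sizes.} Let $h\le b\le1$. By Lemma \ref{L2}(i), $|\bar V^{(k)}_{it}(b)|\lesssim b^{k/3}$ and $|\bar A^{(k)}_{it}|\lesssim4^{-k}\delta_t$. Without the restriction $\sum k_i\le2$, the sum defining $\bar\Pi_{Jt}(b)$ would equal $\prod_{i\in J}\bar W_{it}(b)$. Each omitted term is $O(b)$. Hence
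\begin{equation}\label{mPi}
\bar\Pi_{Jt}(b)=w_{Jt}+O(b+\delta_t).
\end{equation}
Since $\sum_kA^{(k)}_{jt}=A_{jt}(h)$, it follows that
\begin{align}
\bar\Psi_{jJt}&=w_{J\setminus\{j\},t}\,\bar A_{jt}(h)+O\Big(\sum_k4^{-k}\delta_t(2^kh+\delta_t)\Big)\nonumber\\
&=w_{Jt}\Delta_{jt}+O(\delta_t^2).\label{mPsi}
\end{align}
The increment $A^{(k)}$ has size $8^kh^{-3/2}$, and $V^{(k)}(b)$ has size $b^{-5(k+1)/3}$. So the product of the sizes of any $s\ge1$ factors in one term of $\Pi(b)$ is at most $b^{-5(s+2)/3}$. As $b^{-5/3}\lesssim n$,
\begin{equation}\label{size}
b^{-5(s+2)/3}\lesssim b^{-5}n^{s-1},\qquad\text{and}\qquad b^{-5(s+2)/3}\lesssim b^{-20/3}n^{s-2}\quad\text{if }s\ge2.
\end{equation}

\emph{The right side of \eqref{opt}.} Expand $[y]_J=\sum_la_{Jl}y_{j_l}$. The cofactors $a_{Jl}$ are bounded and $\cG$-measurable. Then $\mathcal S(\Xi)-\mathcal H(D^*,\Xi)=n^{-1}\sum_i\xi_i's_i$, where
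\[
s_i=\sum_{l=0}^r\frac1{mn^r}\sum_t\sum_{J:\,j_l=i}a_{Jl}\tilde f_t\big\{[\Psi_{\cdot Jt}]_J-\Pi_{Jt}(h)[D^*\tilde f_t]_J\big\}.
\]
We have $\Delta_{\cdot t}=D^*\tilde f_t+\tilde\Lambda(f_t-\tilde f_t)+D^*(f_t-\tilde f_t)$. The determinant annihilates the middle term, so $[\Delta_{\cdot t}]_J=[D^*\tilde f_t]_J+O(\delta_t^2)$. By \eqref{mPi} and \eqref{mPsi}, $\|\bar s_i\|\lesssim m^{-1}\sum_t\delta_t^2\lesssim h^2$.

For $s_i-\bar s_i$, apply Lemma \ref{L6} with $|P|=1$, so that $|S\setminus P|\ge|S|-1$. Level $k$ of $\Psi$ contributes a bounded number of terms. By \eqref{size} and \eqref{h}, the summand for $S$ in that lemma is at most a constant times
\[
\begin{array}{ll}
8^kh^{-3/2}=8^{k-k_0}h^{-3},&\text{if $S$ contains only the factor }A^{(k)},\\[3pt]
(2^kh)^{-5}\,16^{-k}h^2\le16^{-k}h^{-3},&\text{if $S$ does not contain it},\\[3pt]
8^kh^{-3/2}(2^kh)^{-5}/n\lesssim4^{-k}h^{-3},&\text{if $S$ contains it and other factors}.
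\end{array}
\]
The square roots of these bounds sum over $0\le k\le k_0$ to $O(h^{-3/2})$. The terms involving $\Pi(h)$ have coefficients $O(h)$, so their summands are $O(h^2h^{-5})$. By Minkowski's inequality, $\E[\|s_i-\bar s_i\|^2\mid\cG]\lesssim(mh^3)^{-1}\lesssim h^4$, up to a negligible term. Thus
\begin{equation}\label{rhs}
|\mathcal S(\Xi)-\mathcal H(D^*,\Xi)|\le O_p(h^2)\|\Xi\|_n.
\end{equation}

\emph{The left side of \eqref{opt}.} If $\tilde\Lambda'y=0$, the Cauchy--Binet formula gives
\[
\frac1{n^{r+1}}\sum_{J\in I^{r+1}}[y]_J^2=(r+1)!\,\det(\tilde\Lambda'\tilde\Lambda/n)\,\frac{\|y\|^2}n .
\]
Tuples that are not separated contribute $O(q/n)\|y\|^2/n$. Take $y=\Xi\tilde f_t$ and use $w_{Jt}\gtrsim1$, $\rho_{\min}(m^{-1}\sum_t\tilde f_t\tilde f_t')\gtrsim1$ and \eqref{mPi}. We obtain $\bar{\mathcal H}(\Xi,\Xi)\ge(c-O(h))\|\Xi\|_n^2$ for some $c>0$.

Expanding the squared determinant, write
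\[
(\mathcal H-\bar{\mathcal H})(\Xi,\Xi)=\frac1n\sum_i\xi_i'G_i\xi_i+\frac1{n^2}\sum_{i\ne j}\xi_i'G_{ij}\xi_j.
\]
Each entry of $G_i$ is a sum of boundedly many statistics $U-\bar U$ with $|P|=1$. The same holds for $G_{ij}$ with $|P|=2$. By Lemma \ref{L6} and \eqref{size}, up to negligible terms,
\[
\E[\|G_i\|^2\mid\cG]\lesssim h^{-5}/m\lesssim h^2,\qquad\E[\|G_{ij}\|^2\mid\cG]\lesssim h^{-20/3}/m\lesssim h^{1/3}.
\]
By the Cauchy--Schwarz inequality, the second sum is $O_p(h^{1/6})\|\Xi\|_n^2$. The first is bounded by
\[
\max_i\|\xi_i\|\cdot\|\Xi\|_n\Big(\frac1n\sum_i\|G_i\|^2\Big)^{1/2}=O_p(h^2)\|\Xi\|_n.
\]

\emph{Conclusion.} Combining these bounds with \eqref{opt} and \eqref{rhs} gives $\|\Xi\|_n=O_p(h^2)$. On $I$,
\[
\check\Lambda=\Lambda(\mathbb I_r+B)-D^*B+\Xi,\qquad\|D^*B\|_n=O(h^2).
\]
This proves the claim on $I$, with $\check R=R(\mathbb I_r+B)$. The second run in Step 4 satisfies the same bound with a matrix $\check R_2$. By Assumption \ref{A1}(iii) on $I_2$, the regression coefficient in Step 4 is $\check R_2^{-1}\check R+O_p(h^2)$. The claim on $I_1$ follows. \done

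\begin{lemma}\label{L8}
$\|\hat\Sigma-C_0C_0'/(NT)\|=O_p(h^2)$.
\end{lemma}

\pf{Lemma \ref{L8}}
Now let $\lambda_i=\check R'\lambda_{0i}$, $f_t=\check R^{-1}f_{0t}$, $\epsilon_i=\|\check\lambda_i-\lambda_i\|$ and $\delta_t=h+\|\check f_t-f_t\|$. Let $\cG$ be the exterior of the corner $I\times\{t:t\ge\min(\cT_3\cup\cT_4)^\circ\}$. All these quantities are $\cG$-measurable.

Let $H_t$ be the average of $w_{it}\check\lambda_i\check\lambda_i'$ over the units that can be drawn in Step 5. These are all but a vanishing fraction of $I$. Hence, for large $C_*$, w.h.p.\ $\rho_{\min}(H_t)\ge1/C_*$ for all $t$. With probability arbitrarily close to one, for suitable constants, the $\check\lambda_i$ and $\check f_t$ are bounded and
\[
\frac1T\sum_t\delta_t^2\lesssim h^2,\qquad\max_a\av_a(\epsilon_i)\lesssim h^2,\qquad\max_{a,t}\|\av_a(w_{it}\check\lambda_i\check\lambda_i')-H_t\|\le h.
\]
The first bound follows from Lemmas \ref{L4} and \ref{L7}, and the second from Lemma \ref{L7} and Markov's inequality. The third follows from Hoeffding's inequality for the draw, because $n_0h^2\gtrsim N^{3/7}/q^2$.

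Condition on $\cG$ and on the draw, within this event. The drawn units are at least $q$ apart. By Lemma \ref{L1}, we may compute the moments of $u_t$ as if their observations were independent. Since $\Delta_{it}=\check\lambda_i'(f_t-\check f_t)+O(\epsilon_i)$, Lemma \ref{L2} and \eqref{h} give, for $a=2,3$,
\begin{align*}
\E\hat H_{1t}&=H_t+O(h^{1/3}+\delta_t),&\E\|\hat H_{1t}-\E\hat H_{1t}\|^2&\lesssim q^2h^{-5/3}/N\le h,\\
\E\hat H_{at}&=H_t+O(\delta_t),&\E\|\hat H_{at}\|^2&\lesssim q^2h^{-3/2},\\
\E\hat s_t&=H_t(f_t-\check f_t)+O(\delta_t^2),&\E\|\hat s_t\|^2&\lesssim q^2h^{1/2}+\delta_t^2 .
\end{align*}

Let $B_t=\mathbb I_r-\Omega_tH_t$. Raising the eigenvalues is a Frobenius projection onto a convex set that contains $H_t$. Therefore $\|B_t\|\lesssim\min\{1,\|\hat H_{1t}-H_t\|\}$, and
\[
\E\|B_t\|^3\lesssim(h^{1/3}+\delta_t)^3+h\lesssim\delta_t.
\]
The four groups are independent, and $(\mathbb I_r+B_t+B_t^2)\Omega_tH_t=\mathbb I_r-B_t^3$. Hence
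\[
\E u_t=f_t-\check f_t+O(\delta_t^2),\qquad\frac1T\sum_t\E\|u_t\|^2\lesssim q^6h^{-5/2}.
\]
By Lemma \ref{L1}, covariances between $u_t$ and $u_s$ are negligible for $|t-s|\ge q$. Each entry of $T^{-1}\sum_tu_t\check f_t'$ thus has variance $O(q^7h^{-5/2}/T)=o(h^4)$.

Finally,
\[
\check f_t\check f_t'+(f_t-\check f_t)\check f_t'+\check f_t(f_t-\check f_t)'=f_tf_t'+O(\delta_t^2),
\]
and the $2q$ deleted periods contribute $O(q/T)=o(h^2)$. So $\hat\Gamma=T^{-1}\sum_{t\in\cT_3\cup\cT_4}f_tf_t'+O_p(h^2)$. By Lemma \ref{L7},
\[
\Big\|\frac1N\check\Lambda\hat\Gamma\check\Lambda'-\frac1{NT}\sum_{t\in\cT_3\cup\cT_4}\Lambda_0f_{0t}f_{0t}'\Lambda_0'\Big\|=O_p(h^2).
\]
Adding the same bound for the other half of the periods proves the lemma. \done

\pf{Theorem \ref{T1}}
By Assumption \ref{A1}(ii), $C_0C_0'/(NT)=\Lambda_0\Lambda_0'/N$. Its nonzero eigenvalues are $\sigma_1,\dots,\sigma_r$, with gaps at least $1/M$, and the corresponding eigenvectors are the normalized columns of $\Lambda_0$. Lemma \ref{L8}, Weyl's inequality and the Davis--Kahan theorem give $\|\hat\Lambda-\Lambda_0S\|/\sqrt N=O_p(h^2)$ for a diagonal sign matrix $S$.

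The assumptions used in the lemmas are invariant under transposition. So Lemma \ref{L8} also applies to $C_0'C_0/(NT)=F_0\operatorname{diag}(\sigma_j)F_0'/T$. It gives $\|\hat F-F_0S_1\|/\sqrt T=O_p(N^{-2/7}+T^{-4/7})$ for a sign matrix $S_1$, which is determined by the choice of signs in Step 6.

If $S_1=S$, the distance minimized in Step 6 is $o_p(\sqrt{NT})$, by Lemma \ref{L4}. If $S_1\ne S$, it is at least $c\sqrt{NT}$ w.h.p., by Assumption \ref{A1}(iii). Hence $S=S_1=\hat S$ w.h.p. Parts (a) and (b) follow from \eqref{h}, and (c) follows from the triangle inequality. \done

\section{Proof of Theorem \ref{T2}}

The notation of this section is separate from that of Appendix A. We let the factor move on a fine grid and hide the perturbation of the loadings in the parity of the grid point.

Fix a positive, smooth, even density $p$ with bounded derivatives. Choose it nonincreasing on $[0,\infty)$, with $p(x)=p(0)-ax^2/2$ on $[-1,1]$ for some $a>0$. Fix a smooth odd function $\varphi$ supported on $[-1,1]$, with $\varphi(x)=x$ for $|x|\le1/2$. Let $\kappa>0$ be a small constant depending only on $r$, $p$ and $\varphi$. Implicit constants in upper bounds do not depend on $\kappa$.

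Assign types $1,\dots,r$ cyclically to the units and to the periods. Let $n\asymp N$ be the number of units of type 1. For an integer $0\le\bar k\le n$, set $b=(\bar k/n)^{1/7}$ and
\[
\eta=\begin{cases}\kappa T^{-1/7},&\bar k=0,\\ \kappa b^2/\bar k,&\bar k\ge1,\end{cases}\qquad\epsilon=\kappa\eta^2.
\]
Let $B(x)=a\eta b\,\varphi(x/b)$, with $B=0$ if $\bar k=0$, and let
\[
Q(x)=\frac{a\epsilon\eta}2\sum_{k=0}^{\bar k}(-1)^k(1+k\eta)\,\varphi\Big(\frac{2(x-k\eta)}\eta\Big).
\]
Both $B$ and $Q$ integrate to zero.

Among the units of type 1, let $n_1=\lfloor n/2\rfloor$ \emph{free} units have $\tau_i\in\{-1,1\}$, and let the others have $\tau_i=0$. Each period of type 1 has an index $k_t\in\{0,\dots,\bar k\}$. With $\mathbf e_j$ the $j$th unit vector, define the loadings and factors before normalization by
\begin{align*}
\lambda_i&=(1+\epsilon\tau_i)\mathbf e_1,&f_t&=(1+k_t\eta)\mathbf e_1&&\text{for type }1,\\
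\lambda_i&=2^{1-j}\mathbf e_j,&f_t&=\mathbf e_j&&\text{for type }j\ge2.
\end{align*}
The observations are independent. If both $i$ and $t$ have type 1, then $X_{it}-1$ has density
\begin{equation}\label{dens}
p+k_tB+(-1)^{k_t}\tau_iQ.
\end{equation}
In all other cells, $X_{it}-\lambda_i'f_t$ has density $p$.

\begin{lemma}\label{B1}
For small $\kappa$ and large $M_0,N_0$, all these models belong to $\mathcal P_{NT}(M_0)$ after rescaling the columns of $\Lambda$ and $F$. Their transposes belong to $\mathcal P_{TN}(M_0)$ after a similar rescaling. The projection $\mathbf P_\tau$ onto the loading space satisfies $\|\mathbf P_\tau-\mathbf P_{\tau'}\|\gtrsim\epsilon\|\tau-\tau'\|/\sqrt N$.
\end{lemma}

\pf{Lemma \ref{B1}}
The summands of $Q$ have supports with disjoint interiors. Hence the perturbation in \eqref{dens} is supported on $[-1,1]$, and it and its first three derivatives are $O(\kappa)$. So \eqref{dens} is a density, is at least $p/2$, and has second derivative at most $-a/2$ on $[-1,1]$.

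Let $x^*=k_t\eta+\epsilon\tau_i(1+k_t\eta)$. Then $|x^*-k_t\eta|\le\eta/4$, and $|x^*|\le b/2$ if $\bar k\ge1$. The derivative of \eqref{dens} at $x^*$ is therefore
\[
-ax^*+ak_t\eta+a\epsilon\tau_i(1+k_t\eta)=0.
\]
Outside $[-1,1]$, the density equals $p$ and is at most its value at $\pm1$. Thus $x^*$ is its mode, with the quadratic separation required in Assumption \ref{A3}. Moreover, $1+x^*=\lambda_i'f_t$. Assumption \ref{A2} and the bound on the joint densities follow from independence.

The columns of $\Lambda$ have disjoint supports, and so do those of $F$. Either normalization is thus obtained by bounded rescalings. The resulting $\sigma_j$ are as close as we wish to $4^{1-j}/r^2$. The cyclic assignment gives Assumption \ref{A1}(iii).

Let $v_\tau$ be the first column of $\Lambda$. For any scalar $s$, the units with $\tau_i=0$ give $|1-s|\sqrt{n/2}\le\|v_\tau-sv_{\tau'}\|$. Hence
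\[
\epsilon\|\tau-\tau'\|\le\|v_\tau-sv_{\tau'}\|+|1-s|\,\|v_{\tau'}\|\lesssim\|v_\tau-sv_{\tau'}\|.
\]
Minimizing over $s$ bounds the sine of the angle between $v_\tau$ and $v_{\tau'}$ from below. This gives the last claim. \done

Now let the $k_t$ be independent $\operatorname{Bin}(\bar k,1/2)$ variables. Given $\tau$, the periods of type 1 are independent, and their $n$ shifted observations of type 1 have density
\[
\pi_\tau(x)=\E_k\prod_{i}\big\{p+kB+(-1)^k\tau_iQ\big\}(x_i).
\]
The remaining observations carry no information on $\tau$. Write $H^2(\tau,\tau')=\int(\sqrt{\pi_\tau}-\sqrt{\pi_{\tau'}})^2$.

\begin{lemma}\label{B2}
Let $\kappa$ be small.
\begin{enumerate}[(i)]
\item If $\bar k=0$ and $\tau,\tau'$ differ in one entry, then $H^2(\tau,\tau')\lesssim\kappa/T$.
\item If $\bar k\ge1$ and $\tau,\tau'$ differ in one entry, then $H^2(\tau,\tau')\lesssim\kappa(n^{-2}e^{-\bar k}+n^{-3}e^{\bar k})$.
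\item If $\bar k\ge1$, then $H^2(\tau,-\tau)\lesssim\kappa e^{-5\bar k}$. If $\bar k=n$, then $H^2(\tau,-\tau)=0$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{B2}}
Let $\|\phi\|_*^2=2\int\phi^2/p$, and use the same symbol for the corresponding norm on product spaces. Put $\gamma=\|Q\|_*^2$ and $\nu=(\bar k\|B\|_*+2\|Q\|_*)^2$. Direct integration gives $\gamma\lesssim(\bar k+1)\kappa^2\eta^7$ and $\bar k^2\|B\|_*^2\lesssim\kappa^2b^7$. Hence $\gamma\le\kappa/T$ if $\bar k=0$, while
\begin{equation}\label{gn}
\gamma\le\kappa/n^2,\qquad n\nu\le\kappa\bar k\qquad\text{if }\bar k\ge1.
\end{equation}

Let $p_i=p+\tau_iQ\ge p/2$. The component $k=0$ shows that $\pi_\tau\ge2^{-\bar k}\prod_ip_i$. The factors of $\pi_\tau$ and $\pi_{\tau'}$ are $p_i+\phi_{ki}$ and $p_i+\chi_{ki}$, where
\[
\phi_{ki}=kB+\{(-1)^k-1\}\tau_iQ,\qquad\chi_{ki}=kB+\{(-1)^k\tau_i'-\tau_i\}Q .
\]
These functions integrate to zero and have norm at most $\sqrt\nu$. Expand the products over subsets $S$ of units. Terms from different subsets are orthogonal under the weight $1/\prod_ip_i$. Therefore
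\begin{equation}\label{H}
H^2(\tau,\tau')\le\int\frac{(\pi_\tau-\pi_{\tau'})^2}{\pi_\tau}\le2^{\bar k}\sum_S\|D_S\|_*^2,\qquad D_S=\E_k\Big[\bigotimes_{i\in S}\phi_{ki}-\bigotimes_{i\in S}\chi_{ki}\Big].
\end{equation}

We use two facts for $\bar k\ge1$. First, $\E_k[(-1)^kk^j]=0$ for $j<\bar k$, because a finite difference of order $\bar k$ annihilates polynomials of lower degree. Second, \eqref{gn} gives $\binom nj\nu^j\le(en\nu/j)^j\le(e\kappa)^j$ for $j\ge\bar k$.

Suppose that $\tau$ and $\tau'$ differ only at $i_0$. Then $D_S=0$ unless $i_0\in S$, in which case
\[
D_S=2\tau_{i_0}Q\otimes\E_k\Big[(-1)^k\bigotimes_{i\in S\setminus\{i_0\}}\phi_{ki}\Big].
\]
If $\bar k=0$, only $S=\{i_0\}$ contributes. Thus $H^2\le4\gamma$, which proves (i).

Let $\bar k\ge1$ and $j=|S|-1$. We always have $\|D_S\|_*^2\le4\gamma\nu^j$. If $j<\bar k$, the first fact allows us to subtract $(kB)^{\otimes j}$ from the tensor product. Telescoping the difference gives $\|D_S\|_*^2\le16\gamma^2j^2\nu^{j-1}$. Since $\sum_{j\ge1}j^2x^{j-1}/j!=(1+x)e^x\le e^{2x}$, we obtain from \eqref{H}
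\[
H^2\le2^{\bar k}\Big\{4\gamma\sum_{j\ge\bar k}(e\kappa)^j+16n\gamma^2e^{2\kappa\bar k}\Big\}.
\]
Together with \eqref{gn}, this proves (ii).

If $\tau'=-\tau$, then
\[
D_S=\E_k\Big[(-1)^k\Big\{(kB)^{\otimes|S|}-\bigotimes_{i\in S}(kB-2\tau_iQ)\Big\}\Big].
\]
The expression in braces is a polynomial in $k$ of degree less than $|S|$. So $D_S=0$ for $|S|\le\bar k$, which covers every $S$ when $\bar k=n$. In general $\|D_S\|_*^2\le4\nu^{|S|}$, and hence $H^2\le4\cdot2^{\bar k}\sum_{j>\bar k}(e\kappa)^j$. This proves (iii). \done

\pf{Theorem \ref{T2}}
Given $\hat\Lambda$, let $\hat{\mathbf P}$ be a projection of rank $r$ whose range contains its columns. Since $\sigma_r\gtrsim1$,
\[
\mathcal L(\hat\Lambda,\Lambda_0)\ge\|(\mathbb I_N-\hat{\mathbf P})\Lambda_0\|/\sqrt N\gtrsim\|\hat{\mathbf P}-\mathbf P_\tau\|.
\]
Let $\hat\tau$ minimize $\|\hat{\mathbf P}-\mathbf P_{\tau'}\|$ over the support of the prior chosen below. Lemma \ref{B1} and the triangle inequality give
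\begin{equation}\label{red}
\mathcal L(\hat\Lambda,\Lambda_0)\gtrsim\epsilon\|\hat\tau-\tau\|/\sqrt N.
\end{equation}
The total variation distance between the laws of the data under $\tau$ and $\tau'$ is at most $\{TH^2(\tau,\tau')\}^{1/2}$.

Suppose that this distance is at most $1/2$ whenever $\tau$ and $\tau'$ differ in one entry. As in Assouad's lemma, take $\tau$ uniform. Each free entry is then estimated wrongly with probability at least $1/4$. So at least $n_1/8$ entries are wrong with probability at least $1/8$. Alternatively, suppose that the distance between $\tau$ and $-\tau$ is at most $1/2$. Under the uniform prior on these two points, $\hat\tau=-\tau$ with probability at least $1/4$. In either case, \eqref{red} gives $\mathcal L\gtrsim\epsilon$ with probability at least $1/8$ under the prior on $(\tau,(k_t))$, and hence under some model in $\mathcal P_{NT}(M_0)$.

It remains to choose $\bar k$. With $\bar k=0$, the factors are fixed, and Lemma \ref{B2}(i) yields the lower bound $\epsilon\asymp T^{-2/7}$. This proves the theorem when $T\le N^2$.

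For $T>N^2$, take also $\bar k=\min\{n,\lceil\log(e+T/N^2)\rceil\}$. Then
\[
\epsilon=\kappa^3n^{-4/7}\bar k^{-10/7}\asymp N^{-4/7}\ell_{NT}^{-10/7}.
\]
If $T\le N^{5/2}$, then $e^{\bar k}\asymp T/N^2$, and Lemma \ref{B2}(ii) gives $TH^2\lesssim\kappa(1+T^2/N^5)\lesssim\kappa$. If $T>N^{5/2}$, then either $\bar k=n$ or $T\le(T/N^2)^5\le e^{5\bar k}$, and Lemma \ref{B2}(iii) gives $TH^2\lesssim\kappa$. For small $\kappa$, one of the two testing arguments therefore applies.

The larger of the two lower bounds is at least half their sum, which proves the statement for the loadings. The statement for the factors follows by transposition, using Lemma \ref{B1}. \done

\end{document}
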